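# LevelSplit Sampling: Influence Estimation in $\tilde O(m+n^{5/6}/\varepsilon^2)$ Time on Normalized Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the worst case, existing samplers estimate influence within relative error $\varepsilon$ at a cost of at least $\varepsilon^{-2}$ times the number of nodes. We show that this product can be avoided under the independent cascade model when the network is *normalized*, meaning that the probabilities entering each node sum to at most 1. The weighted cascade model is the main example. For $n$ nodes and $m\ge n$ edges, our method, LevelSplit, returns an $(\varepsilon,\delta)$-estimate for any given seed set in $\tilde O((m+n^{5/6}\varepsilon^{-2})\ln(2/\delta))$ time. If the sums are at most $1-\gamma$ for a fixed $\gamma>0$, the factor $n^{5/6}$ disappears. We also show that a bound of this form for sums up to $1+\eta$, for any fixed $\eta>0$, would refute the $k$-Cycle Hypothesis.

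**Index Terms**—Social networks, influence estimation, reverse sampling, multilevel splitting

## 1 Introduction

A message given to a few users of a social network may reach many others. The expected size of such a cascade, called the influence spread, is the basic quantity in viral marketing and influence maximization [2]. It is #P-hard to compute [3], so it is usually estimated by sampling.

Reverse influence sampling (RIS) [4] searches backwards from a random node and tests whether a seed is found. SKIS [5] and the 2-hop+ method of Zhu et al. [1] omit searches whose contribution can be computed directly. Forward methods [7, 8] simulate the cascade itself. All of these can take $\Omega(n/\varepsilon^2)$ time, even under the weighted cascade model. This paper asks whether the network size and the accuracy can instead be paid for separately.

Our method samples in both directions. A rough forward pass, whose cost does not depend on $\varepsilon$, assigns each node a level according to its activation probability. A reverse search is then cloned when it moves to a higher level, and the clones are discarded when they fall back. The cloning rule is adapted from RESTART simulation [11]. The main work is to bound its cost and variance on every normalized network, including those with cycles, hubs and nearly certain edges.

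We make three contributions.

1) We design LevelSplit, an unbiased reverse sampler. On a normalized network, after a successful forward pass, one sample has expected cost $\tilde O(n^{1/2})$ and relative variance $\tilde O(n^{1/3})$, however small the influence is.
2) For normalized networks and constant $\delta$, we obtain an $(\varepsilon,\delta)$-estimate in $\tilde O(m+n^{5/6}/\varepsilon^2)$ time. This is nearly linear for all $\varepsilon\ge n^{-1/12}$. The worst case of 2-hop+ is $\tilde O(m+n^2/\varepsilon^2)$, and the best bound we can derive from earlier work is $\tilde O(m+n/\varepsilon^2)$.
3) Assuming the $k$-Cycle Hypothesis, we prove that the normalization constant 1 cannot be replaced by any larger constant.

Section 2 fixes notation, Section 3 presents the sampler, and Section 4 proves the running time. Section 5 gives the hardness result. Sections 6 and 7 discuss related work and open questions, and Appendix A contains the longer proofs. The results are theoretical, and we report no experiments.

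## 2 Preliminaries

Let $G=(V,E)$ be a simple directed graph with $n\ge2$ nodes and $m\ge n$ edges (otherwise read $m+n$ for $m$). Under the independent cascade (IC) model, each edge $(u,v)$ is *live* independently with probability $p_{u,v}$. Let $T_v=\{u:(u,v)\text{ is live}\}$.

Given a nonempty seed set $S$, a node $v$ is *active* if a live path leads from $S$ to $v$. Let $\pi_v$ be the probability of this event. The influence spread is $\sigma(S)=\sum_v\pi_v$, and we write $q=\sigma(S)/n\ge1/n$. We delete all edges entering $S$, which changes no $\pi_v$. An $(\varepsilon,\delta)$-estimate lies within a factor $1\pm\varepsilon$ of its target with probability at least $1-\delta$.

The *in-weight* of $v$ is $\mu_v=\sum_up_{u,v}$. Except in Section 5, we assume that $\mu_v\le1-\gamma$ for all $v$, where $0\le\gamma<1$. The case $\gamma=0$ covers all normalized networks, including the WC, EXP and WEI models of [1]. Put

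$$\Lambda=\min\{n^{2/3},\gamma^{-2}\},\qquad L=\ln n,$$

with $0^{-2}=\infty$. The notation $\tilde O$ hides powers of $L$ only. Real arithmetic, logarithms, rounding and uniform random reals have unit cost.

The reverse reachable (RR) set $R$ of a *source* node consists of the nodes with a live path to it.

**Lemma 1** ([4]). *For a uniformly random source, $\Pr[R\cap S\ne\emptyset]=q$.*

**Lemma 2** (Harris [10]). *If events $F$ and $F'$ are both increasing, or both decreasing, in the set of live edges, then $\Pr[F\cap F']\ge\Pr[F]\Pr[F']$.*

We use two further tools.

- **SkipEdge** [1]. After linear preprocessing of a list of independent edges, its live edges can be drawn in $O((1+k)L)$ time, where $k$ is their number. The method is a binary search on prefix products. The same search draws the first live edge conditioned on its lying in a given prefix.
- **Stopping rule** [9], refined in [1, 8]. For i.i.d. variables in $[0,1]$ with mean $q>0$, an $(\varepsilon,\delta)$-estimate of $q$ can be obtained from $O(\ln(2/\delta)/(\varepsilon^2q))$ samples in expectation.

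**Example 1.** A single seed points to a hub with probability $1/n$, and the hub points to the other $n-2$ nodes with probability $1/2$. Then $\sigma(S)=3/2$. Plain forward simulation and plain RIS both need $\Theta(n/\varepsilon^2)$ samples. A reverse search that reaches the hub would do better to try the last edge about $n$ times and generate only the successful trials. LevelSplit does this at every scale.

## 3 LevelSplit Sampling

### 3.1 Compressed Reverse Search

An edge with probability above $1/2$ is *dominant*. A node $v$ has at most one dominant incoming edge, and we denote its tail by $f(v)$. Call $v$ *silent* if $f(v)$ exists and $T_v=\{f(v)\}$. Otherwise call it *loud*. Seeds are always loud.

The search keeps a set of explored nodes and a multiset of pending *entries*. Initially, nothing is explored and the source is the only entry. A *step* removes an entry $v$ and walks along $v,f(v),f(f(v)),\ldots$, exploring each node in turn. The walk stops in one of two ways:

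- It meets a node that is already explored, possibly $v$ itself. This is a *collision*.
- It explores a loud node $w$. The members of $T_w$ then become new entries, whether explored or not.

A step is *absorbed* if it ends in a collision or at a seed. An absorbed step creates no entries. Each $T_v$ is inspected only when $v$ is explored, so it can be drawn at that moment.

The *complete search* runs until no entry is pending, and it explores exactly $R$. Its entries are the source and, with multiplicity, the members of $T_w$ for all loud $w\in R$. Let $\tau\le n^2$ be the number of these entries, and let $W$ be the number that are active in the same live-edge graph. Neither quantity depends on the order of processing.

### 3.2 Assigning Levels

An integer $J\ge1$ and levels $\ell(v)\in\{0,\ldots,J\}$ are *valid* if

$$1\le2^Jq\le8,\qquad 2^J\pi_v\le2^{\ell(v)}\le6\cdot2^J\pi_v+4\quad\text{for all }v.\tag{1}$$

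In particular, $J=O(L)$.

**Lemma 3.** *Valid levels can be computed in $\tilde O(m)$ time with probability at least $0.9$.*

### 3.3 Sampling Algorithm

The *guided search* starts in a special state $\bot$, whose step draws a uniform source. Each later step processes a pending entry of highest level, with ties broken by a fixed rule. The search ends in *success* when a walk reaches a seed. It ends in *failure* if the entries run out first. By Lemma 1, it succeeds with probability $q$.

The level $\ell(x)$ of a state $x$ is the highest level of a pending entry. Success states have level $J$, while $\bot$ and failure states have level 0.

**Algorithm 1: $\mathrm{Split}(x,b)$**

**Input:** A state $x$ and a *floor* $b\le\ell(x)$
**Output:** A number of successes

1. If $x$ is a success, return 1. If $x$ is a failure, return 0.
2. Set $i\leftarrow\ell(x)$ and $N\leftarrow0$.
3. Draw $x'$ by one step from $x$. If $\ell(x')\ge b$, add $\mathrm{Split}(x',b)$ to $N$.
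4. For each $c=i+1,\ldots,J$, repeat the following $2^{c-i-1}$ times. Draw $x'$ by an independent step from $x$. If $\ell(x')\ge c$, add $\mathrm{Split}(x',c)$ to $N$.
5. Return $N$.

The draws in line 4 are called *clones*. One *sample* is $N=\mathrm{Split}(\bot,0)$. The *trajectory* of a call is the sequence of states leading from $\bot$ to it. Let $P(\xi)$ be the probability that the guided search begins with trajectory $\xi$, and let $\ell(\xi)$ be the level of its last state.

**Lemma 4.** *For every integer $0\le\beta\le\ell(\xi)$, the expected number of calls with trajectory $\xi$ and floor at most $\beta$ is $2^\beta P(\xi)$.*

*Proof.* The claim is clear for $\xi=(\bot)$. Otherwise, let $\xi^-$ be $\xi$ without its last state, and put $i=\ell(\xi^-)$. A draw with floor at most $\beta$ that produces $\xi$ always passes its test.

If $\beta\le i$, such draws come only from line 3 of calls with floor at most $\beta$. By induction there are $2^\beta P(\xi^-)$ of these in expectation. If $\beta>i$, there are $2^iP(\xi^-)$ calls at $\xi^-$ in expectation, and each makes $1+\sum_{c=i+1}^\beta2^{c-i-1}=2^{\beta-i}$ such draws. In both cases, multiplying by the transition probability proves the claim. □

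**Theorem 1.** *Every choice of levels gives $\sigma(S)=n2^{-J}\,\mathbb E[N]$. If the levels are valid, then*

$$\mathbb E[N(N-1)]\le2J\cdot2^J\,\mathbb E[(K+8)\mathbf 1_{\rm success}],$$

*where $K$ is the largest number of pending entries during one guided search.*

*Proof.* Summing Lemma 4 over successful trajectories with $\beta=J$ gives $\mathbb E[N]=2^Jq$.

For a nonterminal trajectory $\xi$, let $k(\xi)$ be the number of pending entries, with $k(\bot)=8$. Let $h(\xi)$ be the conditional probability of success. Success requires a live path from $S$ to a pending entry through unexplored nodes, whose incoming edges are still unrevealed. The union bound and (1) give

$$2^Jh(\xi)\le k(\xi)2^{\ell(\xi)}.\tag{2}$$

Let $g(\xi)$ be the expected number of successes that a call at $\xi$ obtains through its clones. It does not depend on the floor of that call.

Two distinct successes descend from different draws of their lowest common ancestor, and at least one of those draws is a clone. Given a call, the subtrees of its draws are independent. The expected number of ordered pairs that separate at the call is therefore at most $2g(\xi)$ times its expected return value.

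By Lemma 4, the return values of all calls at $\xi$ have expected sum $2^JP(\xi)h(\xi)$. Using (2),

$$\mathbb E[N(N-1)]\le2\sum_\xi2^{\ell(\xi)}P(\xi)\,k(\xi)g(\xi).$$

By Lemma 4 again, this sum is the expected total of $k(\xi)$ over all pairs consisting of a success and an ancestor call from which it descends through a clone. The floor strictly increases at each clone, so a success has at most $J$ such ancestors. Each contributes at most the value of $K+8$ on the trajectory of that success. A last application of Lemma 4, with $\beta=J$, completes the proof. □

### 3.4 An Efficient Implementation

A literal implementation would be slow, since a walk may have length $n$ and line 4 may make $\Theta(n)$ draws. We avoid both costs.

**Skipping Silent Nodes.** Each component of the graph of $f$ is a tree, or a cycle with trees attached. Decompose the trees into heavy paths [12] and treat each cycle as one more path. Number the nodes consecutively along these paths. Any walk without repeated nodes is then a union of $O(L)$ intervals.

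We store the explored set as disjoint intervals in a balanced search tree. The entries are kept in a second tree, ordered by level. Path copying [13] lets a child state share both trees with its parent. For an entry $v$, we find in $O(L^2)$ time the maximal walk $v_0=v,\ldots,v_{j-1}$ of distinct unexplored nodes. Any prefix of it can be marked explored in the same time.

**Skipping Rejected Clones.** Let $d_w=\Pr[w\text{ is loud}]$, and let $H_{w,0}$ be the event that $w$ is loud. For $c\ge1$, let $H_{w,c}$ be the event that either $w$ is a seed, or $w$ is loud and $T_w$ contains a node of level at least $c$.

In line 4, all old entries have level below $c$. A clone is therefore accepted exactly when its walk ends at some $v_t$ for which $H_{v_t,c}$ holds. This has probability

$$P_c=\sum_{t<j}\Pr[H_{v_t,c}]\prod_{s<t}(1-d_{v_s}).$$

We tabulate these sums and products by doubling, for every starting node, every $c$ and every power-of-two length. Computing $P_c$, or drawing $t$ in proportion to its term, then takes $O(L)$ time. The number of accepted clones is binomial with parameters $2^{c-i-1}$ and $P_c$. Geometric skips generate it in time proportional to one plus its value. Line 3 uses $c=0$, and the remaining probability $1-P_0$ corresponds to a collision.

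**Drawing New Entries.** It remains to draw $T_w$ given $H_{w,c}$, for $w\notin S$. List the nondominant edges entering $w$ by decreasing level of their tails. Once the dominant edge, if any, is decided, $H_{w,c}$ either is certain or says that a specified prefix of the list contains a live edge. The SkipEdge tables thus give both $\Pr[H_{w,c}]$ and the conditional draw. Edges after the first live one in the list are unconditioned, so the conditional mean of $|T_w|$ is at most 3.

We have shown the following.

**Lemma 5.** *Given valid levels and $\tilde O(m)$ preprocessing time, a sample can be generated in expected time $\tilde O(1)$ times its expected number of calls.*

## 4 Complexity Analysis of LevelSplit

### 4.1 The Shape of an RR Set

Let $c_v=1-\sum_up_{u,v}^2$. The first lemma says that the number of pending entries has no upward drift.

**Lemma 6.** *For every $v$, we have $\mathbb E[|T_v|\mathbf 1_{v\text{ loud}}]\le d_v\le2c_v$. Let $Y$ be the number of entries created by a step, and let $A$ indicate that the step is absorbed. Conditionally on all earlier steps,*

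$$\mathbb E[Y]\le1-\gamma,\quad\mathbb E[Y+A]\le1,\quad\Pr[Y=0]\ge\tfrac14,\quad\mathbb E[e^{Y+A}]\le23.$$

The second lemma uses collisions to limit how far a search can spread.

**Lemma 7.** *From any state with $k$ pending entries, the complete search takes at most $k+4\sqrt{nk}$ further steps in expectation.*

Together they give the structural bound. Its last inequality is essential: the trivial estimate $W\le\tau$ would only lead to the running time $\tilde O(m+n/\varepsilon^2)$.

**Lemma 8.** *Fix a source and a rule that chooses the next entry from the past of the search. Then $\mathbb E[\tau]=O(\Lambda^{3/4})$. With probability at least $1-n^{-4}$, the complete search satisfies*

$$\tau=O(\Lambda L^2),\qquad\max_tQ_t=O(\Lambda^{1/2}L^2),\qquad W=O(\Lambda^{3/4}L^4),$$

*where $Q_t$ is the number of pending entries after $t$ steps.*

### 4.2 Cost and Variance of a Sample

**Lemma 9.** *With valid levels, $\mathbb E[N^2]/\mathbb E[N]^2=O(\Lambda^{1/2}L^3)$. After preprocessing, a sample takes $\tilde O(\Lambda^{3/4})$ expected time.*

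*Proof.* The guided search is an initial part of a complete search. Since $K\le n^2$ and $q\ge1/n$, Lemma 8 gives

$$\mathbb E[(K+8)\mathbf 1_{\rm success}]=O(q\Lambda^{1/2}L^2).$$

The first claim follows from Theorem 1 and $\mathbb E[N]=2^Jq\in[1,8]$.

For the second claim, we show that

$$\mathbb E\Big[\sum_{\text{entries }u}\pi_u\Big]\le\mathbb E[W]=O(q\Lambda^{3/4}L^4),\tag{3}$$

where the sum ranges over the complete search from a uniform source. The source contributes $q$ to each of the two expectations.

Now fix the source and an edge $(u,v)$. This edge supplies an entry on the event $F=\{v\in R,\ v\text{ loud},\ u\in T_v\}$. If the edge is nondominant, the last two conditions just say that it is live. If it is dominant, they say that it is live and $|T_v|\ge2$. Thus $F$ is increasing, and Lemma 2 gives $\pi_u\Pr[F]\le\Pr[F,\ u\text{ active}]$. Summing over edges proves the inequality in (3).

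Every entry lies in $R$, so $W=0$ unless the source is active. This event has probability $q$. Lemma 8 and $W\le n^2$ now give the bound on $\mathbb E[W]$.

By Lemma 4, (1) and (3), the expected number of nonterminal calls is at most

$$1+\mathbb E\Big[\sum_{\text{entries }u}2^{\ell(u)}\Big]\le1+6\cdot2^J\,\mathbb E[W]+4\,\mathbb E[\tau]=O(\Lambda^{3/4}L^4).$$

Each such call has at most one failing child, because clones have positive floors. The expected number of successful calls is at most 8. Lemma 5 finishes the proof. □

### 4.3 Influence Estimation with an $(\varepsilon,\delta)$ Guarantee

**Theorem 2.** *Let all in-weights of an IC network be at most $1-\gamma$, where $0\le\gamma<1$. For every nonempty seed set $S$ and all $0<\varepsilon,\delta<1$, an $(\varepsilon,\delta)$-estimate of $\sigma(S)$ can be computed in worst-case time*

$$\tilde O\left(\Big(m+\frac{\min\{n^{5/6},\gamma^{-5/2}\}}{\varepsilon^2}\Big)\ln\frac2\delta\right).$$

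*Proof.* A *trial* computes levels, builds the tables, and averages $n2^{-J}N$ over $\lceil C\Lambda^{1/2}L^3/\varepsilon^2\rceil$ independent samples, for a large constant $C$.

The levels are valid with probability at least $0.9$. Given valid levels, Theorem 1, Lemma 9 and Chebyshev's inequality bound the probability of relative error above $\varepsilon$ by $0.05$. The expected time is then $\tilde O(m+\Lambda^{5/4}/\varepsilon^2)$.

Abort the trial with output 0 if it exceeds 20 times this bound. By Markov's inequality, a trial is still accurate with probability at least $0.8$. Return the median of $O(\ln(2/\delta))$ independent trials. □

Since $n^{5/6}\varepsilon^{-2}\le n+\varepsilon^{-12}$, the time for constant $\delta$ is also $\tilde O(m+\varepsilon^{-12})$ on every normalized network.

**Comparison with Previous Work.** Table 1 lists worst-case bounds. After initialization, the 2-hop+ bound [1] on normalized networks is at most $\tilde O(\sum_v\sigma(\{v\})/(\sigma(S)\varepsilon^2))$. Its quadratic worst case occurs under the weighted cascade model, on a directed cycle together with one isolated seed.

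Forward simulation with a stopping rule observes $O(n/\varepsilon^2)$ activations [8]. The proof of Lemma 3 shows that, with SkipEdge, these cost $\tilde O(1)$ each on average. This gives the second row, which Example 1 shows to be tight for that method.

TABLE 1: Time on normalized networks for constant $\delta$.

| Method | In-weights $\le1$ | In-weights $\le1-\gamma$, fixed $\gamma>0$ |
|---|---|---|
| SUBSIM [6], 2-hop+ [1] | $\tilde O(m+n^2/\varepsilon^2)$ | $\tilde O(m+n/\varepsilon^2)$ |
| Forward simulation [7, 8] with SkipEdge | $\tilde O(m+n/\varepsilon^2)$ | $\tilde O(m+n/\varepsilon^2)$ |
| LevelSplit | $\tilde O(m+n^{5/6}/\varepsilon^2)$ | $\tilde O(m+1/\varepsilon^2)$ |

Our levels depend on $S$, so the $\tilde O(m)$ term is paid for each seed set. The initialization of 2-hop+ is shared by all seed sets, and that method can be faster on individual instances.

## 5 Hardness Beyond Normalized Networks

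In the *paired reachability* problem, we are given a directed graph with at most $M$ nodes and $M$ edges, together with at most $M$ pairs $(s_i,t_i)$. The task is to decide whether some $s_i$ reaches its partner $t_i$.

**Theorem 3.** *Fix $\eta,c\in(0,1]$ and $C>0$. Suppose that an $(\varepsilon,1/3)$-estimate of influence can be computed in time $m^{1+o(1)}+O(m^{1-c}\varepsilon^{-C})$ on all IC networks with in-weights at most $1+\eta$. Then paired reachability has a randomized algorithm with running time $M^{2-\beta+o(1)}$, where $\beta=\min\{1/3,c/(3C)\}$.*

For each fixed $k$, color coding [15] reduces the detection of a directed $k$-cycle among $M$ edges to $O(\log M)$ paired reachability instances of size $O(M)$. The $k$-Cycle Hypothesis [14] asserts that no single exponent below 2 suffices for all $k$. Under this hypothesis, taken for randomized algorithms, the threshold 1 in Theorem 2 is sharp. The reduction itself is unconditional.

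## 6 Related Work

Our closest predecessor is 2-hop+ [1], which builds on RIS [4] and SKIS [5]. It conditions the first two hops of a reverse search, whereas LevelSplit guides the whole search toward the seeds. Sadeh et al. [17] and Spaeh et al. [18] bound sample sizes in terms of the number of diffusion steps. Recent nearly linear algorithms [19, 20] address seed selection, and the analytical approximations surveyed in [21] do not provide an $(\varepsilon,\delta)$ guarantee.

Feng, Fu and Guo [16] restart forward searches from saved states to estimate one activation probability, however small. Their bound on normalized networks is $\tilde O(m+n^2/\varepsilon^2)$.

Several of our techniques have earlier sources. Discarding a clone below its level of birth is the RESTART rule [11]. Steering a simulation with a rough computation in the opposite direction is established in particle transport [22], and a related bidirectional idea is used for PageRank [23]. Lemma 8 draws on exploration martingales for critical random graphs [24] and on the relation between search stacks and the heights of random trees [25]. Musco et al. [26] derive precision barriers for spectral sums from triangle detection, in the same spirit as Theorem 3.

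## 7 Conclusion

On normalized IC networks, influence can be estimated in nearly linear time plus a term polynomial in $1/\varepsilon$. Under the $k$-Cycle Hypothesis, this fails once in-weights may exceed 1 by any fixed amount. We do not know whether the exponent $5/6$ is optimal, or whether the linear threshold model admits a similar bound.

## References

[1] Y. Zhu, J. Tang, X. Tang, S. Wang, and A. Lim. 2-hop+ sampling: Efficient and effective influence estimation. *IEEE TKDE*.

[2] D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. In *Proc. KDD*, 2003.

[3] W. Chen, C. Wang, and Y. Wang. Scalable influence maximization for prevalent viral marketing in large-scale social networks. In *Proc. KDD*, 2010.

[4] C. Borgs, M. Brautbar, J. Chayes, and B. Lucier. Maximizing social influence in nearly optimal time. In *Proc. SODA*, 2014.

[5] H. T. Nguyen, T. P. Nguyen, N. Phan, and T. N. Dinh. Importance sketching of influence dynamics in billion-scale networks. In *Proc. ICDM*, 2017.

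[6] Q. Guo, S. Wang, Z. Wei, and M. Chen. Influence maximization revisited: Efficient reverse reachable set generation with bound tightened. In *Proc. SIGMOD*, 2020.

[7] B. Lucier, J. Oren, and Y. Singer. Influence at scale: Distributed computation of complex contagion in networks. In *Proc. KDD*, 2015.

[8] H. T. Nguyen, T. P. Nguyen, T. N. Vu, and T. N. Dinh. Outward influence and cascade size estimation in billion-scale networks. arXiv:1704.04794, 2017.

[9] P. Dagum, R. Karp, M. Luby, and S. Ross. An optimal algorithm for Monte Carlo estimation. *SIAM J. Comput.*, 2000.

[10] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 1960.

[11] M. Villén-Altamirano and J. Villén-Altamirano. RESTART: A method for accelerating rare event simulations. In *Proc. ITC*, 1991.

[12] D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. *JCSS*, 1983.

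[13] J. R. Driscoll, N. Sarnak, D. D. Sleator, and R. E. Tarjan. Making data structures persistent. *JCSS*, 1989.

[14] B. Ancona, M. Henzinger, L. Roditty, V. Vassilevska Williams, and N. Wein. Algorithms and hardness for diameter in dynamic graphs. In *Proc. ICALP*, 2019.

[15] N. Alon, R. Yuster, and U. Zwick. Color-coding. *J. ACM*, 1995.

[16] W. Feng, Y. Fu, and H. Guo. Approximating two-terminal network reliability. arXiv:2608.02523, 2026.

[17] G. Sadeh, E. Cohen, and H. Kaplan. Sample complexity bounds for influence maximization. In *Proc. ITCS*, 2020.

[18] F. Spaeh, T. Haris, A. Ene, and H. L. Nguyen. Efficient algorithms for influence maximization in general models and observed cascades. arXiv:2606.22241, 2026.

[19] S. Seddighin. Maximizing social influence in almost linear time. arXiv:2609.36236, 2026.

[20] Z. Zhang. Budget-independent influence maximization in nearly linear time. arXiv:2609.23604, 2026.

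[21] M. Požar and M. Krész. Fast and scalable influence estimation in the independent cascade model: A unified framework. arXiv:2610.32502, 2026.

[22] J. C. Wagner and A. Haghighat. Automated variance reduction of Monte Carlo shielding calculations using the discrete ordinates adjoint function. *Nucl. Sci. Eng.*, 1998.

[23] P. Lofgren, S. Banerjee, and A. Goel. Personalized PageRank estimation and search: A bidirectional approach. In *Proc. WSDM*, 2016.

[24] A. Nachmias and Y. Peres. The critical random graph, with martingales. *Israel J. Math.*, 2010.

[25] L. Addario-Berry, L. Devroye, and S. Janson. Sub-Gaussian tail bounds for the width and height of conditioned Galton–Watson trees. *Ann. Probab.*, 2013.

[26] C. Musco, P. Netrapalli, A. Sidford, S. Ubaru, and D. P. Woodruff. Spectrum approximation beyond fast matrix multiplication: Algorithms and hardness. arXiv:1704.04163, 2017.

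## Appendix A: Missing Proofs

*Proof of Lemma 3.* Simulate forward cascades with SkipEdge on the outgoing edge lists. A cascade costs $O(L)$ per active node and per live edge leaving an active node. Every such edge also enters an active node.

Fix $v\notin S$ and all $T_u$ with $u\ne v$. Then $v$ is active exactly when $T_v$ meets a fixed set. Reveal the edges from that set until the first live one. The unrevealed edges have total probability at most 1, so $\mathbb E[|T_v|\mathbf 1_{v\text{ active}}]\le2\pi_v$. A cascade therefore costs $O(L\sigma(S))$ in expectation.

Apply the stopping rule to cascade sizes divided by $n$. With probability $0.99$, it gives $\hat q\in[q/2,3q/2]$. By Wald's identity, it takes $O(nL)$ expected time. Put $J=\lceil\log_2(2/\hat q)\rceil$, so that $1\le2^Jq\le8$.

Run $\lceil C2^JL\rceil$ fresh cascades, in $O(nL^2)$ expected time, and let $\hat\pi_v$ be the activation frequency of $v$. For a large constant $C$, Bernstein's inequality and a union bound show that, with probability $0.99$,

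$$|\hat\pi_v-\pi_v|\le(\pi_v+2^{-J})/2\quad\text{for all }v.$$

In that case, $\pi_v\le2\hat\pi_v+2^{-J}\le3\pi_v+2\cdot2^{-J}$. Choose the least $\ell(v)\ge0$ with $2^{\ell(v)-J}\ge\min\{1,2\hat\pi_v+2^{-J}\}$. This gives (1). Aborting either stage at 100 times its expected time bound adds at most $0.02$ to the failure probability. □

*Proof of Lemma 6.* A silent node has $|T_v|=1$, so

$$\mathbb E[|T_v|\mathbf 1_{v\text{ loud}}]=\mu_v-(1-d_v)\le d_v-\gamma\le(1-\gamma)d_v.$$

If $B$ counts the live edges in a set of total probability at most 1, then $\mathbb E[e^B]\le e^{e-1}<6$.

Suppose that $v$ has no dominant edge. Then $d_v=1$, $c_v\ge1/2$ and $\mathbb E[e^{|T_v|}]<6$. Since $1-p\ge4^{-p}$ on $[0,1/2]$, we also have $\Pr[T_v=\emptyset]\ge1/4$.

Suppose instead that the dominant edge has probability $1-x$, where $x<1/2$. The other edges have total probability at most $x$. Hence $x\le d_v\le2x$ and $c_v\ge1-(1-x)\mu_v\ge x$. Moreover,

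$$\Pr[T_v=\emptyset]\ge x(1-x)\ge d_v/4.$$

If $v$ is loud, either its dominant edge is blocked or another edge is live. Thus $\mathbb E[e^{|T_v|}\mathbf 1_{v\text{ loud}}]\le6x+6ex\le23d_v$.

Finally, condition on the past and on where and how the walk stops. Either $(Y,A)=(0,1)$, or $A=0$ and $Y$ has the law of $|T_w|$ given that $w$ is loud. All four bounds hold in both cases. □

*Proof of Lemma 7.* Work in the subnetwork induced by the unexplored nodes, whose edges are unrevealed. Let $U$ be its set of pending nodes, so $|U|\le k$. Let $\rho_v$ be the probability that $v$ reaches $U$ in this subnetwork. This is the event that $v$ is explored later, and it is independent of $T_v$.

A node $u\notin U$ reaches $U$ exactly when some edge $(u,v)$ is live and $v$ reaches $U$. These events are increasing and have probabilities $p_{u,v}\rho_v$. By Lemma 2,

$$\rho_u\le1-\prod_v(1-p_{u,v}\rho_v).$$

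The function $\psi(x)=x+x^2/2$ is increasing on $[0,1]$ and satisfies

$$\psi(x+y-xy)\le x+y-xy+(x+y)^2/2=\psi(x)+\psi(y).$$

Thus $\psi(\rho_u)\le\sum_v\psi(p_{u,v}\rho_v)$ for $u\notin U$, while $\psi(\rho_u)=3/2$ for $u\in U$. Summing over $u$ and using $\mu_v\le1$ gives

$$\sum_u\Big(\rho_u+\frac{\rho_u^2}2\Big)\le\frac{3k}2+\sum_v\Big(\rho_v+\frac{(1-c_v)\rho_v^2}2\Big).$$

Hence $\sum_vc_v\rho_v^2\le3k$. By Lemma 6 and Cauchy–Schwarz, the expected number of new entries is at most $2\sum_vc_v\rho_v\le2\sqrt{3nk}\le4\sqrt{nk}$. Every step removes one entry, and the claim follows. □

*Proof of Lemma 8.* Lemma 7 gives $\mathbb E[\tau]\le1+4\sqrt n$. Also $Q_t=1+\sum_{r\le t}(Y_r-1)$, so optional stopping gives $\gamma\mathbb E[\tau]\le1$. Together these show that $\mathbb E[\tau]=O(\Lambda^{3/4})$.

**Concentration.** Let $X_r$ be either $Y_r$ or $Y_r+A_r$, and set it to zero after the search ends. By the exponential moment in Lemma 6, there is an absolute constant $C_0$ such that

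$$\mathbb E\big[e^{\lambda(X_r-\mathbb E[X_r\mid\text{past}])}\mid\text{past}\big]\le e^{C_0\lambda^2}\qquad(0\le\lambda\le1/2).$$

On an interval of $j$ steps, use $\lambda=1/(2\sqrt j)$ and Markov's inequality. There are at most $n^4$ intervals. Hence, for a large constant $C$, the following hold for all $0\le s<t\le\tau$ with probability at least $1-n^{-6}$:

$$Q_t-Q_s+\sum_{s<r\le t}A_r\le CL\sqrt{t-s},\tag{4}$$

$$Q_t\le1-\gamma t+CL\sqrt t.\tag{5}$$

**Length and Width.** If $\gamma>0$, then (5) at $t=\tau$ gives $\tau=O(\gamma^{-2}L^2)$.

For the other bound, let $D\ge1$ be a constant, and put $t^*=Dn^{2/3}L^2$ and $k^*=1+CL\sqrt{t^*}$. By Lemma 7, a search with at most $k^*$ pending entries ends with probability at least $1/2$ within

$$\Delta=\big\lceil2(k^*+4\sqrt{nk^*})\big\rceil=O(\sqrt D\,n^{2/3}L)$$

steps. Apply this at times $0,\Delta,2\Delta,\ldots$. The probability that $\tau>t^*$ while $Q_t\le k^*$ for all $t\le t^*$ is at most $2^{-\lfloor t^*/\Delta\rfloor}$. For large $D$, this is at most $n^{-6}$.

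Since (4) ensures $Q_t\le k^*$ up to time $t^*$, we obtain $\tau=O(\Lambda L^2)$ outside the exceptional events. Taking $s=0$ in (4) now bounds both $\max_tQ_t$ and the number $a$ of absorbed steps by $O(\Lambda^{1/2}L^2)$.

**Active Entries.** Because $W$ does not depend on the order, we may process entries with a stack. Regard each step as a child of the step that created its entry. The steps then form a tree, and every subtree occupies an interval of time beginning at its root.

A step with an active entry has an absorbed step in its subtree. To see this, suppose there is none, and let $U$ be the set of nodes explored in the subtree. Then $U$ contains the entry and no seed. As there are no collisions, $T_v\subseteq U$ for every $v\in U$. No live path from $S$ can enter $U$, which is a contradiction.

Let $s_1<\cdots<s_a$ be the absorbed steps, and put $s_0=0$. By the interval property, every step with an active entry lies in some interval $(s_{i-1},s_i]$ and is an ancestor of $s_i$, possibly $s_i$ itself. These ancestors form a path from some step $s>s_{i-1}$ to $s_i$.

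Suppose that $j$ steps of this path, excluding $s$, are not the last child of their parent. Each leaves a sibling on the stack until after $s_i$. Thus $Q_{s_i-1}\ge Q_{s-1}+j$, and (4) gives $j\le CL\sqrt{s_i-s_{i-1}}$.

The path splits into $j+1$ runs, each consisting of a step followed by successive last children. Starting from any fixed step, each successive last child is identified before it is executed. By Lemma 6, it has no children with conditional probability at least $1/4$. A union bound over at most $n^2$ starting steps shows that all runs have length $O(L)$ with probability at least $1-n^{-6}$. By Cauchy–Schwarz,

$$W=O\Big(L^2\sum_{i=1}^a\sqrt{s_i-s_{i-1}}\Big)=O\big(L^2\sqrt{a\tau}\big)=O(\Lambda^{3/4}L^4).$$

We used the concentration event for two orders, the length bound once, and the run bound once. The total failure probability is at most $4n^{-6}\le n^{-4}$. □

*Proof of Theorem 3.* Assume that $M$ is large and that the input graph has no loops. Put

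$$g=\lfloor M^\beta\rfloor,\qquad p=\frac1{8g^2},\qquad D=\Big\lceil\frac Mg\Big\rceil,\qquad r=\Big\lceil\frac{3\ln M}\eta\Big\rceil.$$

Divide the pairs into groups of size $g$, repeating pairs if necessary. We treat each group separately.

We first simulate edges by *links*. A node $v$ with $k$ incoming links is replaced by a chain of $rk+1$ nodes, joined by edges of probability 1 and ending at $v$. A link $u\Rightarrow v$ consists of edges of probability $\eta$ from $u$ to $r$ chain nodes reserved for that link. All in-weights are at most $1+\eta$. A link *works* if one of its edges is live, and it fails with probability at most $M^{-3}$.

The network $G_0$ has a link for each input edge and a single new seed. For each pair $i$ in the group, it also has:

- a node $x_i$, entered from the seed with probability $p$, and a link $x_i\Rightarrow s_i$;
- a node $y_i$ and a link $t_i\Rightarrow y_i$;
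- $D$ leaves, each entered from $y_i$ with probability 1.

The network $G_1$ additionally has the links $x_i\Rightarrow y_i$. Their chain nodes are present in both networks. Each network has $O(M\log M)$ nodes and edges, and all links work except with probability at most $\zeta=4/M^2$.

Couple the common edges, and let $\Gamma$ be the influence in $G_1$ minus the influence in $G_0$. The two cascades can differ only on the chains and leaves of the nodes $y_i$. They can differ at index $i$ only if $x_i$ is active.

Suppose that no pair in the group is connected. If $x_i$ is the only active node among $x_1,\ldots,x_g$ and all links work, then the leaves of $y_i$ are active only in $G_1$. Hence

$$\Gamma\ge gpD(1-gp)(1-\zeta)\ge pD(g-1/4).$$

Suppose instead that pair $i$ is connected. Its leaves differ only if $x_i$ is active and some link fails. Since $gr=o(D)$,

$$\Gamma\le p\big((g-1)D+\zeta D+g(2r+1)\big)\le pD(g-3/4).$$

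Estimating both influences within additive error $pD/10$ separates the two cases. Each influence is $O(M\log M)$, so relative error $\varepsilon=\Theta(1/(g^3\log M))$ suffices. Since $3\beta C\le c$, the assumed algorithm takes $M^{1+o(1)}$ time at this accuracy. Taking medians of $O(\log M)$ runs makes all estimates correct with high probability. There are at most $\lceil M/g\rceil$ groups, so the total time is $M^{2-\beta+o(1)}$. □
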